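# The Computational Complexity of α-Loss and Other Bounded Losses for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which smooth bounded margin-based losses can be learned in polynomial time. The learner must match the risk of the best linear classification function up to an additive $\epsilon$, with isotropic log-concave features, arbitrary labels, and no bound on the weights. We prove that time $\mathrm{poly}(d,1/\epsilon)$ suffices whenever the minimum conditional risk of the loss is not a multiple of that of $0$-$1$ loss. Every remaining loss is hard for statistical query (SQ) algorithms. In particular, $\alpha$-loss is tractable for every finite $\alpha$. For Gaussian features the exponent of $d$ is $O(\alpha^2)$, and we give a matching SQ lower bound. Finally, we show that the non-convex $\alpha$-risk can be globally minimized over the logistic model in polynomial time for all $\alpha$ up to an absolute constant larger than $1$, and that this is SQ-hard above another absolute constant.

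## I. Introduction

The choice of a surrogate loss is usually presented as a compromise. Convex losses can be minimized efficiently, but they let a few mislabeled examples exert a large influence. Bounded losses limit this influence, but they are not convex.

In [1], Sypherd *et al.* propose to tune this compromise with $\alpha$-loss [2], which is log-loss at $\alpha=1$ and a smooth $0$-$1$ loss at $\alpha=\infty$. The same family is known as generalized cross-entropy [3]. They observe that optimization becomes more difficult as $\alpha$ grows, and they ask how $\alpha$ should be chosen. Later work [4], [5] studies convexity and local quasi-convexity of the $\alpha$-risk on a bounded parameter ball, with guarantees that depend on the radius. In [6], Mei *et al.* obtain benign landscapes for non-convex losses in well-specified models. To our knowledge, for no $\alpha>1$ was it known whether the optimal $\alpha$-risk of the logistic model can be attained in polynomial time with arbitrary labels.

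Results on agnostic learning suggest a negative answer. For $0$-$1$ loss and Gaussian features, excess risk $\epsilon$ is attainable by polynomial regression [7], but Diakonikolas *et al.* [8] prove an SQ lower bound of $d^{\Omega(1/\epsilon^2)}$. Efficient algorithms have therefore aimed at risk $O(\mathrm{OPT})+\epsilon$, both for halfspaces [9], [10] and for sigmoids under squared loss [11]. In [12], Daniely improves the factor for halfspaces to any constant larger than $1$. Such guarantees do not make the excess risk vanish.

We show that the obstruction is confined to one class of losses. Under mild regularity conditions, a bounded loss is hard exactly when its minimum conditional risk is a multiple of $\min\{\eta,1-\eta\}$. Every other loss can be learned with excess risk $\epsilon$ in polynomial time (Theorem 1). This gives a computational form to the view of Masnadi-Shirazi and Vasconcelos [13] that the minimum conditional risk matters more than convexity. For $\alpha$-loss with Gaussian features, Theorems 1–3 give the following picture, where $1<\alpha_0\le\alpha_1<\infty$ are absolute constants.

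| Range of $\alpha$ | Finding an $\epsilon$-optimal weight vector | Matching its risk with any predictor |
|---|---|---|
| $[1,\alpha_0]$ | $\mathrm{poly}(d,1/\epsilon)$ | $\mathrm{poly}(d,1/\epsilon)$ |
| $(\alpha_0,\alpha_1)$ | open | $\mathrm{poly}(d,1/\epsilon)$ |
| $[\alpha_1,\infty)$ | SQ-hard | $(\alpha d)^{O(\alpha^2)}\mathrm{poly}(1/\epsilon)$; SQ bound $d^{\Omega(\alpha^2)}$ |
| $\infty$ | SQ-hard | SQ bound $d^{\Omega(1/\epsilon^2)}$ |

Our main algorithm uses localized polynomial regression, as in [12]. A polynomial of fixed degree has an approximation error that does not vanish with $\epsilon$. We pay for this error with the gain obtained by averaging two predictors that disagree. Audibert [15] uses such a gain to offset statistical error, and here it offsets approximation error.

## II. Preliminaries

Throughout, $c,C>0$ are absolute constants that may change from line to line, and subscripts such as $C_j$ indicate dependence on a parameter. The constants $C_0,C_1\geq1$ are absolute and fixed. We set $\mathrm{sign}(0)=1$.

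### A. α-loss and Bounded Losses

Let $\sigma(z)=1/(1+e^{-z})$ and $q=1-1/\alpha$. The margin-based $\alpha$-loss [1] is
$$\ell_\alpha(z)=\frac{1-\sigma(z)^q}{q},\qquad \alpha\in(1,\infty],$$
and $\ell_1=-\log\sigma$. Note that $\ell_\alpha'(z)=-\sigma(z)^q\sigma(-z)$ and $\ell_\alpha(z)\le\ell_1(z)\le e^{-z}$.

**Definition 1.** A margin-based loss $\ell:\mathbb R\to\mathbb R_+$ is *regular* if it is real-analytic and decreasing, $\ell(+\infty)=0$, $\ell'(0)<0$, and $\ell^{(m)}\in L^1(\mathbb R)$ for every $m\ge1$. Its *height* is $M=\ell(-\infty)<\infty$.

Define
$$a(z)=\frac{\ell(-z)+\ell(z)}2,\qquad b(z)=\frac{\ell(-z)-\ell(z)}2,$$
so that $\ell(yz)=a(z)-y\,b(z)$ for $y=\pm1$. The *hedging gain* of $\ell$ is
$$\Delta=\frac12-\frac1M\min_{z\in\overline{\mathbb R}}a(z)\ \ge0 .$$
It measures how much is saved, on a uniformly random label, by not making a hard decision.

The minimum conditional risk $C^*(\eta)=\inf_z[\eta\ell(z)+(1-\eta)\ell(-z)]$ is concave, lies between $0$ and $M\min\{\eta,1-\eta\}$, and equals $\min a$ at $\eta=1/2$. Hence $\Delta=0$ if and only if $C^*(\eta)=M\min\{\eta,1-\eta\}$. These are the losses associated with the variational distance in [16]. They include the *symmetric* losses, for which $\ell(z)+\ell(-z)$ is constant, and which are used for their tolerance to label noise [14].

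Every derivative of $\ell_\alpha$ equals $\ell_\alpha'$ times a polynomial in $\sigma$ and $q$. Thus $\ell_\alpha$ is regular for $\alpha>1$, with $M=1/q$. Direct computation gives
$$b'(z)=\frac{\cosh(z/(2\alpha))}{(2\cosh(z/2))^{1+q}},\qquad a'(z)=\tanh\Big(\frac z{2\alpha}\Big)b'(z),\tag{1}$$
and therefore
$$\tfrac18e^{-q|z|}\le b'(z)\le e^{-q|z|},\qquad \Delta=\frac{2^{1/\alpha}-1}2\le\frac1{2\alpha}.\tag{2}$$

### B. Agnostic Learning in the Logistic Model

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge2$. We always assume that $X$ is *isotropic log-concave*: it has mean zero, identity covariance, and a log-concave density. This density is unknown to the learner, and $P_{Y|X}$ is arbitrary. "Gaussian" means standard Gaussian.

The risk of $f:\mathbb R^d\to\overline{\mathbb R}$ is $R(f)=\mathbb E[\ell(Yf(X))]$. We write $R(\theta)$ for the risk of $x\mapsto\theta\cdot x$, and $\mathrm{OPT}=\inf_{\theta\in\mathbb R^d}R(\theta)$. As in [1], the model has no intercept.

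**Definition 2.** An algorithm *learns $\ell$ to accuracy $\epsilon$* if, from independent samples, it outputs $f$ with $R(f)\le\mathrm{OPT}+\epsilon$ with probability at least $9/10$. It is *proper* if $f$ is linear.

Running times count arithmetic operations and evaluations of fixed univariate functions determined by $\ell$. They also bound the sample size and the time to evaluate $f$.

An SQ algorithm [17] sees the distribution only through expectations of functions $\chi(X,Y)\in[-1,1]$, each returned up to a requested tolerance. We say that a task has *SQ complexity at least $d^n$* if, for all large $d$, every SQ algorithm for it uses a tolerance of at most $d^{-n}$ or makes $2^{d^{\Omega(1)}}$ queries.

### C. Known Results

We use four published results.

**Proposition 1** ([18], [19]). *Let $v,v'$ be orthonormal. The density of $v\cdot X$ is at most $1$. The density of $(v\cdot X,v'\cdot X)$ at $x\in\mathbb R^2$ is at most $Ce^{-c\|x\|}$, and it is at least $c$ when $\|x\|\le c$.*

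**Proposition 2** ([9]; [10, Thm. 3.1 and Claim 3.4]). *Given $h\in(0,1)$ and samples of $(X,Y')$ with arbitrary binary labels, one can compute in time $\mathrm{poly}(d,1/h)$ a unit vector $v$ such that, with probability at least $1-h$,*
$$\angle(v,\theta)\le C_0\,\mathbb P[Y'\ne\mathrm{sign}(\theta\cdot X)]+h\quad\text{for all }\theta\neq0 .$$

This is the constant-factor guarantee for halfspaces, combined with the fact that two halfspaces disagree with probability comparable to their angle.

**Proposition 3** ([20]). *Suppose that a convex function on a Euclidean ball of radius $B$ has unbiased stochastic subgradients with second moment at most $G^2$. Then $n$ steps of averaged projected stochastic gradient descent (SGD) give expected suboptimality $O(BG/\sqrt n)$.*

**Proposition 4** ([8]). *For Gaussian $X$ and fixed $\epsilon\le c$, finding a binary classifier whose error is within $\epsilon$ of that of the best homogeneous halfspace has SQ complexity $d^{\Omega(1/\epsilon^2)}$.*

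## III. Results

### A. Averaging and Local Approximation

We first make the risk convex by predicting $u=b(z)$ in place of $z$. This is the canonical link construction [21], combined with randomization.

Let $\ell$ be regular. Then $b$ is a homeomorphism from $\overline{\mathbb R}$ onto $I=[-M/2,M/2]$. Let $A$ be the lower convex envelope of $a\circ b^{-1}$ on $I$, and let $A(u)=|u|$ outside $I$. Since $a\ge|b|$ with equality at $\pm\infty$, the function $A$ is even, convex and $1$-Lipschitz on $\mathbb R$. Also $A(0)=\min a$. For $u:\mathbb R^d\to\mathbb R$, define
$$F(u)=\mathbb E[A(u(X))-Yu(X)].$$
The functional $F$ is convex and $2$-Lipschitz in $L^1$. Clipping $u$ to $I$ does not increase it.

For $u\in I$, the point $(u,A(u))$ is a convex combination of two points $(b(z_\pm),a(z_\pm))$. Given an $I$-valued function $u$, draw a single uniform $\omega\in[0,1]$. Let $f_\omega(x)=z_+$ if $\omega$ is less than the weight of $z_+$ at $u(x)$, and let $f_\omega(x)=z_-$ otherwise. Then
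$$\mathbb E_\omega[R(f_\omega)]=F(u).\tag{3}$$
For $\alpha$-loss, $a\circ b^{-1}$ is convex by (1), so one can simply take $f=b^{-1}\circ u$.

The next proposition quantifies the gain from averaging. We write $u_\theta(x)=b(\theta\cdot x)$.

**Proposition 5.** *Let $\ell$ be regular with $\Delta>0$. There are $\lambda\in(0,1/2]$, $\mu>0$ and an integer $j\ge2$, depending only on $\ell$, with the following property. For every $u:\mathbb R^d\to I$ and $\theta\neq0$,*
$$F((1-\lambda)u+\lambda u_\theta)\le(1-\lambda)F(u)+\lambda R(\theta)-\lambda\mu\,p\min\{1,(p\|\theta\|)^j\},\tag{4}$$
*where $p=\mathbb P[\mathrm{sign}\,u(X)\ne\mathrm{sign}(\theta\cdot X)]$. For $\ell_\alpha$ with $1<\alpha_0\le\alpha<\infty$, one can take $j=2$, with $\lambda$ and $\alpha\mu$ depending only on $\alpha_0$.*

The proof is in Appendix A. We next show that the error of a local polynomial approximation has the same form as this gain.

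Fix integers $N\geq2$ and $k$. Let $J_n=[n/N,(n+1)/N)$ for $-N^2\le n<N^2$. For a unit vector $v$, define the feature map
$$\Psi_v(x)=\big(\mathbf 1[v\cdot x\in J_n]\,x^{\otimes i}\big)_{n,\ 0\le i\le k}.$$
Let $\kappa_k=k^{-1/2}$ if $X$ is Gaussian, and $\kappa_k=1/\log k$ in general.

**Proposition 6.** *Let $\ell$ be regular, $k>j\ge2$, and $K=\|b'\|_1+\|b^{(j+1)}\|_1$. For every unit vector $v$ and every $\theta\ne0$, there is $W$ with $\|W\|\le C^kMN$ such that*
$$\mathbb E\,|\langle W,\Psi_v(X)\rangle-u_\theta(X)|\le C_jK\Big(\kappa_k\,\varphi\min\{1,(\varphi\|\theta\|)^j\}+\frac1N\Big),\tag{5}$$
*where $\varphi=\angle(v,\theta)$.*

The proof is in Appendix B. If $\varphi=O(p)$, a constant degree $k$ makes the first error term in (5) smaller than the gain in (4), at every distance from $\theta$ and for every value of $\|\theta\|$.

### B. A Dichotomy for Bounded Losses

**Theorem 1.** *Let $\ell$ be regular.*

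*(a) If $\Delta>0$, then $\ell$ can be learned to any accuracy $\epsilon\in(0,1)$ in time $d^{C_\ell}\epsilon^{-C}$.*

*(b) If $\Delta+\epsilon/M\le c$, then learning $\ell$ to accuracy $\epsilon$ with Gaussian features has SQ complexity $d^{\Omega((\Delta+\epsilon/M)^{-2})}$. In particular, if $\Delta=0$, then there is no SQ learner of complexity $\mathrm{poly}(d,1/\epsilon)$.*

*Proof.* (a) Take $\lambda,\mu,j$ from Proposition 5 and $K$ from Proposition 6. Note that $M=\|b'\|_1\le K$. Start with $u_0=0$, and perform the following steps for $i=0,\dots,T-1$, where $T=\lceil\lambda^{-1}\log N\rceil$.

1. Apply Proposition 2 with $h=1/N$ to the labels $Y'=\mathrm{sign}\,u_i(X)$. Call the result $v$.
2. Using fresh samples with their true labels, run SGD on the convex function $W\mapsto F((1-\lambda)u_i+\lambda\langle W,\Psi_v\rangle)$ over $\|W\|\le C^kMN$, to expected suboptimality $\lambda M/N$.
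3. Let $u_{i+1}$ be $(1-\lambda)u_i+\lambda\langle W,\Psi_v\rangle$, clipped to $I$.

By Proposition 1, $\mathbb E\|\Psi_v(X)\|^2\le\sum_{i\le k}\mathbb E\|X\|^{2i}\le(Ck^2d)^k$. By Proposition 3, the procedure takes time $(kd)^{O(k)}\mathrm{poly}(N,1/\lambda)$.

Fix any $\theta\ne0$, and let $p$ be as in Proposition 5 for $u=u_i$. If Step 1 succeeds, then $\varphi\le C_0p+1/N$. Hence $\varphi\le2C_0p$ or $\varphi\le2/N$. In both cases, Proposition 6 provides a feasible $U=\langle W,\Psi_v\rangle$ with
$$\mathbb E|U-u_\theta|\le C_jK\big(\kappa_k\,p\min\{1,(p\|\theta\|)^j\}+1/N\big).$$
Choose the least $k>j$ such that
$$2C_jK\kappa_k\le\mu.\tag{6}$$
This choice does not depend on $d$, $\epsilon$ or $\theta$. By (4) and the Lipschitz property of $F$,
$$F((1-\lambda)u_i+\lambda U)\le(1-\lambda)F(u_i)+\lambda R(\theta)+2C_jK\lambda/N .$$

Step 1 fails with probability at most $1/N$. In that case $W=0$ still gives a value of at most $(1-\lambda)F(u_i)+\lambda M$. Therefore, after enlarging $C_j$,
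$$\mathbb E[F(u_{i+1})]-R(\theta)\le(1-\lambda)\big(\mathbb E[F(u_i)]-R(\theta)\big)+C_jK\lambda/N .$$
Iterating and taking the infimum over $\theta$ gives $\mathbb E[F(u_T)]\le\mathrm{OPT}+(M+C_jK)/N$. With $N=O_j(1+K/\epsilon)$, identity (3) yields $f$ with $\mathbb E[R(f)]\le\mathrm{OPT}+\epsilon/3$.

Since $R(f)\geq0$ and $\mathrm{OPT}\le M$, Markov's inequality gives $R(f)\le\mathrm{OPT}+2\epsilon/3$ with probability at least $\epsilon/(3M+2\epsilon)$. We repeat the procedure $O(1+M/\epsilon)$ times and return the best output on a validation sample. By Hoeffding's inequality, polynomially many samples estimate all these risks to within $\epsilon/6$.

(b) Let $R_{01}^*$ be the least error of a homogeneous halfspace. Letting $\|\theta\|\to\infty$ shows that $\mathrm{OPT}\le MR_{01}^*$. Suppose that $R(f)\le\mathrm{OPT}+\epsilon$. For $s$ uniform on $I$, the classifier $\mathrm{sign}(b(f(x))-s)$ has expected error
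$$\frac12-\frac{\mathbb E[Yb(f(X))]}M\le\frac{R(f)}M+\Delta\le R_{01}^*+\Delta+\frac\epsilon M .$$
Restricting $s$ to a grid of spacing at most $\epsilon$ changes this average by $O(\epsilon/M)$. A nearly best grid point can be found with $O(M/\epsilon)$ queries of tolerance $\epsilon/M$. This gives a classifier with excess error $\Delta+O(\epsilon/M)$, and Proposition 4 applies. ∎

For example, the sigmoid and probit losses are symmetric and hence hard. The Savage loss $\sigma(-z)^2$ of [13] has $\Delta=1/4$ and is tractable. This is consistent with the lower bound for sigmoid regression in [8], whose model allows real labels of unbounded size.

### C. Global Minimization of α-loss under Logistic Regression

The learner in Theorem 1 is not proper. We now turn to the problem of minimizing the $\alpha$-risk over $\theta$. For $\alpha>1$ this risk is bounded, so it is non-convex unless it is constant. However, a minimizer must outperform all of its own contractions, and this restricts where its errors can lie.

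**Proposition 7.** *Let $\alpha>1$, and let $\theta^*\ne0$ minimize the $\alpha$-risk over a ball centered at the origin. Then, for every $s>0$,*
$$\mathbb P\big[Y\theta^*\cdot X<0,\ |\theta^*\cdot X|\le s\big]\le\frac{90(1+qs)}{\|\theta^*\|}.\tag{7}$$

*Proof.* Put $t=\|\theta^*\|$, $V=|\theta^*\cdot X|$, $\mathcal E=\{Y\theta^*\cdot X<0\}$ and $\gamma=1/(2+2qs)$. We have $\ell_\alpha(Y\theta^*\cdot X)=\ell_\alpha(V)+2b(V)\mathbf 1_{\mathcal E}$, and similarly for $\gamma\theta^*$. Thus $R(\theta^*)\le R(\gamma\theta^*)$ and Proposition 1 give
$$2\,\mathbb E\big[\mathbf 1_{\mathcal E}\,(b(V)-b(\gamma V))\big]\le\mathbb E[e^{-\gamma V}]\le\frac2{\gamma t}.$$
If $1\le V\le s$, then $[\gamma V,\gamma V+1/2]\subset[\gamma V,V]$. On the smaller interval, $b'\ge1/(8e)$ by (2). Hence $\mathbb P[\mathcal E,\,1\le V\le s]\le16e/(\gamma t)$. Adding $\mathbb P[V\le1]\le2/t$ proves (7). ∎

For small $q$, this says that errors are sparse in every band around the optimal hyperplane whose width is well above $1/\|\theta^*\|$, whatever the labels are.

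**Theorem 2.** *There are absolute constants $1<\alpha_0\le\alpha_1<\infty$ such that the following hold.*

*(a) For $\alpha\in[1,\alpha_0]$, $\alpha$-loss can be properly learned to accuracy $\epsilon$ in time $(d/\epsilon)^{C}$.*

*(b) For every $\alpha\in[\alpha_1,\infty]$ and every $n$, there is $\epsilon>0$ such that properly learning $\alpha$-loss to accuracy $\epsilon$ with Gaussian features has SQ complexity at least $d^n$.*

For (a), we use (7) to locate the direction of $\theta^*$, and then show that the risk is convex on a disc transverse to that direction. For (b), we construct labels that depend on one coordinate, but whose best linear predictor also uses an irrelevant direction. A slightly better choice of this direction can then be hidden. The proofs are in Appendices C and D.

### D. The Cost of Increasing α

**Theorem 3.** *For every $\alpha\in[1,\infty)$, $\alpha$-loss can be learned to accuracy $\epsilon$ in time $d^{e^{O(\alpha)}}\epsilon^{-C}$. For Gaussian features, time*
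$$(\alpha d)^{O(\alpha^2)}\epsilon^{-C}$$
*suffices. Conversely, for $\alpha\ge C$ and $\epsilon\le1/\alpha$, the Gaussian problem has SQ complexity $d^{\Omega(\alpha^2)}$.*

*Proof.* For $\alpha\le\alpha_0$, use Theorem 2(a). For $\alpha\ge\alpha_0$, Proposition 5 gives $j=2$, $\lambda\ge c$ and $\mu\ge c/\alpha$. Since $|\ell_\alpha'''|\le C|\ell_\alpha'|$, we have $K\le C/q=O(1)$. Thus (6) only requires $\kappa_k\le c/\alpha$. This holds with $k=e^{O(\alpha)}$ in general, and with $k=O(\alpha^2)$ for Gaussian features. The lower bound follows from Theorem 1(b), (2), and $M\ge1$. ∎

## IV. Concluding Remarks

In the logistic model, convexity is lost as soon as $\alpha>1$. Efficient global minimization fails only at a larger, finite value of $\alpha$, and polynomial-time learning fails only at $\alpha=\infty$. The choice of $\alpha$ also has a quantitative meaning. By the proof of Theorem 1(b), learning $\alpha$-loss brings the classification error within $1/(2\alpha)+O(\epsilon)$ of that of the best halfspace, and the cost for Gaussian features is an exponent of order $\alpha^2$.

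Our lower bounds are for SQ algorithms. We have not computed $\alpha_0$ and $\alpha_1$, nor shown that they can be taken equal. We do not claim that the exponent $e^{O(\alpha)}$ for general log-concave features is optimal. Models with an intercept or with several classes are not covered.

## V. Appendix

### A. Proof of Proposition 5

In this proof, constants may depend on $\ell$. Put $\tilde a=a-\min a$ and $\tilde A=A-\min a$. For $u\in I$ and $z\in\mathbb R$, define
$$\Gamma(u,z)=(1-\lambda)\tilde A(u)+\lambda\tilde a(z)-\tilde A\big((1-\lambda)u+\lambda b(z)\big).$$
The terms involving $Y$ cancel in (4), so we must prove
$$\mathbb E[\Gamma(u(X),\theta\cdot X)]\ge\lambda\mu\,p\min\{1,(pt)^j\},\qquad t=\|\theta\|.\tag{8}$$
By convexity,
$$\Gamma(u,z)\ge\lambda\big(\tilde a(z)-\tilde A(b(z))\big)\ge0.\tag{9}$$

We will choose $\lambda$ such that
$$\tilde A(\lambda b(z))\le\tfrac\lambda2\,\tilde a(z)\quad\text{for all }z.\tag{10}$$
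Suppose that $uz\le0$. Then $(1-\lambda)u+\lambda b(z)$ lies between $(1-\lambda)u$ and $\lambda b(z)$. Since $\tilde A$ is convex, nonnegative and zero at $0$, its value at this point is at most $(1-\lambda)\tilde A(u)+\tilde A(\lambda b(z))$. Thus (10) implies $\Gamma(u,z)\ge\lambda\tilde a(z)/2$.

By Proposition 1, $\mathbb P[|\theta\cdot X|\le pt/4]\le p/2$. So with probability at least $p/2$, the signs disagree and $|\theta\cdot X|>pt/4$. Therefore
$$\mathbb E[\Gamma]\ge\frac{\lambda p}4\inf_{|z|\ge pt/4}\tilde a(z).\tag{11}$$

Since $\Delta>0$ and $a(\pm\infty)=M/2$, the even analytic function $a$ is not constant. Let $j\ge2$ be the order of the zero of $a-a(0)$ at the origin.

*Case 1: the origin is the only minimizer of $a$.* By compactness of $\overline{\mathbb R}$, the function $\tilde a(z)$ is within constant factors of $\min\{1,|z|^j\}$. Since $b'(0)>0$, the function $|b(z)|$ is within constant factors of $\min\{1,|z|\}$. Hence
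$$m_1|b|^j\le\tilde a\le m_2|b|^j$$
for some $0<m_1\le m_2$. It follows that $\tilde A(\lambda b(z))\le m_2\lambda^2|b(z)|^j$, so (10) holds for $\lambda=m_1/(2m_2)$. Now (11) gives (8) with $\mu=cm_1$.

*Case 2: $a$ has a minimizer $z_0>0$.* It is finite because $\Delta>0$. Here $\tilde A$ vanishes on $[-b(z_0),b(z_0)]$, so (10) holds for $\lambda=b(z_0)/M$. Choose $z_1$ such that $\tilde a(z)\ge M\Delta/2$ for $|z|\ge z_1$. If $pt\ge4z_1$, then (11) gives (8).

Suppose that $pt<4z_1$. Near the origin, $\tilde a(z)\ge c|z|^j$. This follows from continuity if $\tilde a(0)>0$, and from the definition of $j$ otherwise. By (9), $\Gamma(u,z)\ge c\lambda|z|^j$ for all $u$ and all $|z|\le c$. The density lower bound in Proposition 1 then gives
$$\mathbb E[\Gamma]\ge c\lambda\,t^j\min\{1,1/t\}^{j+1}=c\lambda\min\{t^j,1/t\}.$$
Since $p\min\{1,(pt)^j\}\le\min\{4z_1/t,\,t^j\}$, inequality (8) follows.

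Finally, $\ell_\alpha$ falls under Case 1 with $j=2$. For $s\ge0$,
$$\frac1\alpha\tanh\frac s2\le\tanh\frac s{2\alpha}\le\frac s{2\alpha}.$$
Integrating (1) and using (2), we see that $\alpha\tilde a(z)$ and $b(z)^2$ are both within factors depending only on $\alpha_0$ of $\min\{1,z^2\}$. So $\alpha m_1$ and $\alpha m_2$, and hence $\lambda$ and $\alpha\mu$, can be chosen to depend only on $\alpha_0$. ∎

### B. Proof of Proposition 6

Fix a small absolute constant $\tau>0$. Let $w(z)=e^{-z^2/2}$ if $X$ is Gaussian, and $w(z)=e^{-4\tau|z|}$ otherwise. In both cases $w(z)\le Ce^{-4\tau|z|}$. By Proposition 1, every two-dimensional marginal of $X$ has density at most $Ce^{-\tau|s|}w(z)$ at $(s,z)$.

We need a weighted Jackson inequality. Inequalities of this type go back to Freud (see [22]), and a related complex-analytic approach appears in [23]. We prove the form that we use.

**Lemma 1.** *Let $k\ge\max\{m,2\}$ with $m\geq1$, and let $g$ and its first $m$ derivatives be bounded and continuous. Then*
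$$\min_{\deg P\le k}\int|g-P|\,w\le C_m\kappa_k\int|g^{(m)}(t)|\,e^{-\tau|t|}dt .$$

*Proof.* By duality, the left side equals $\int gG_0$ for some $G_0$ with $|G_0|\le w$ and $\int t^iG_0(t)\,dt=0$ for $0\le i\le k$. For $1\le i\le m$, put
$$G_i(t)=\int_t^\infty\frac{(z-t)^{i-1}}{(i-1)!}\,G_0(z)\,dz .$$
The same integral over the whole line vanishes. Hence $|G_i(t)|\le C_me^{-4\tau|t|}$ for both signs of $t$. Also $G_i'=-G_{i-1}$, so integration by parts gives $\int gG_0=\int g^{(m)}G_m$. It remains to prove
$$|G_m(t)|\le C_m\kappa_ke^{-\tau|t|}.\tag{12}$$
We may assume that $k$ is larger than an absolute constant.

The function $\Lambda(\zeta)=\int e^{\zeta t}G_0(t)\,dt$ is analytic for $|\mathrm{Re}\,\zeta|<4\tau$, and it has a zero of order greater than $k$ at $0$. We claim that
$$|\Lambda(\pm\tau+\mathrm i\xi)|\le Ce^{-\sqrt k/4}\quad\text{for }|\xi|\le\Omega:=c/\kappa_k.\tag{13}$$

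In the Gaussian case, $\Lambda$ is entire and $|\Lambda(\zeta)|\le Ce^{|\zeta|^2/2}$. The Schwarz lemma on the disc $|\zeta|\le\sqrt k$ gives $|\Lambda(\zeta)|\le Ce^{k/2}(|\zeta|/\sqrt k)^k$. This is at most $Ce^{-k/2}$ for $|\zeta|\le\sqrt k/e$, which proves (13).

In the general case, $|\Lambda|\le C$ on the strip $|\mathrm{Re}\,\zeta|<2\tau$. The map $\Theta(\zeta)=\tan(\pi\zeta/(8\tau))$ sends this strip conformally onto the unit disc, so $|\Lambda|\le C|\Theta|^k$. With $y=\pi\xi/(4\tau)$,
$$|\Theta(\pm\tau+\mathrm i\xi)|^2=\frac{\cosh y-2^{-1/2}}{\cosh y+2^{-1/2}}\le1-\tfrac12e^{-|y|}.$$
Taking $|y|\le\frac12\log k$ proves (13).

Now let $H(t)=e^{\pm\tau t}G_m(t)$. This function is integrable and $C_m$-Lipschitz. Since $\int e^{\zeta t}G_m(t)\,dt=\Lambda(\zeta)/\zeta^m$, its Fourier transform is at most $C_me^{-\sqrt k/4}$ in modulus on $[-\Omega,\Omega]$.

Fix a Schwartz function $\psi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Put $\psi_\Omega(t)=\Omega\psi(\Omega t)$. The Lipschitz bound and Fourier inversion give
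$$|H|\le|H-H*\psi_\Omega|+|H*\psi_\Omega|\le\frac{C_m}\Omega+C_m\Omega e^{-\sqrt k/4}\le C_m\kappa_k .$$
Using both signs in the definition of $H$ gives (12). ∎

We now prove the proposition. Write $\theta=\theta_1v+rv'$, where $v'\perp v$ is a unit vector and $r=\|\theta\|\sin\varphi$. Define
$$E(s)=\min_{\deg P\le k}\int|b(\theta_1s+rz)-P(z)|\,w(z)\,dz .$$
All derivatives of $b$ are bounded, because all of them are integrable. For $m\in\{1,j+1\}$, Lemma 1 gives
$$\int E(s)e^{-\tau|s|}ds\le C_j\kappa_kr^m\iint|b^{(m)}(\theta_1s+rt)|\,e^{-\tau|s|-\tau|t|}\,ds\,dt\le\frac{C_j\kappa_kr^m\|b^{(m)}\|_1}{\max\{|\theta_1|,r\}}.$$
In the last step we integrated first in the variable with the larger coefficient. Taking the better value of $m$, we obtain
$$\int E(s)e^{-\tau|s|}ds\le C_jK\kappa_k\,\varphi\min\{1,(\varphi\|\theta\|)^j\}.\tag{14}$$

In each $J_n$, choose a point $s_n$ at which $E$ is at most its average over $J_n$. Let $P_n$ attain $E(s_n)$, and put
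$$U(x)=\sum_n\mathbf 1[v\cdot x\in J_n]\,P_n(v'\cdot x).$$
The region $|v\cdot X|\ge N$ contributes at most $M/N$ to $\mathbb E|U-u_\theta|$, by Chebyshev's inequality. The remaining contribution is at most
$$C\sum_n\int_{J_n}e^{-\tau|s|}\Big(E(s_n)+\int|b(\theta_1s+rz)-b(\theta_1s_n+rz)|\,w(z)\,dz\Big)ds .$$
The terms $E(s_n)$ contribute at most a constant times (14). For fixed $z$, the function $s\mapsto b(\theta_1s+rz)$ is monotone, so its oscillations on the intervals $J_n$ sum to at most $M$. The other terms therefore contribute at most $CM/N$. This proves (5).

It remains to bound the coefficients. Comparison with the zero polynomial gives $\int|P_n|w\le CM$, and hence $\int_{-1}^1|P_n|\le CM$. The Legendre coefficients of $P_n$ are then at most $CkM$. The monomial coefficients of the $i$th Legendre polynomial have absolute sum at most $3^i$. So $P_n(z)=\sum_ic_{n,i}z^i$ with $\sum_i|c_{n,i}|\le C^kM$. The vector $W=(c_{n,i}\,v'^{\otimes i})_{n,i}$ satisfies $U=\langle W,\Psi_v\rangle$ and $\|W\|\le C^kMN$. ∎

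### C. Proof of Theorem 2(a)

We may assume that $\epsilon$ is smaller than an absolute constant. Put $B=8/\epsilon$. Shrinking a longer vector to a vector $\theta$ of norm $B$ decreases the loss at negative margins. The new loss at the other margins has expectation at most $\mathbb E[e^{-|\theta\cdot X|}]\le2/B$. So a minimizer $\theta^*$ over the ball of radius $B$ satisfies
$$R(\theta^*)\le\mathrm{OPT}+\epsilon/4 .$$

For $\alpha=1$, Proposition 3 and Markov's inequality finish the proof. Assume from now on that $q>0$ is smaller than a suitable absolute constant, which defines $\alpha_0$. Put $t=\|\theta^*\|$ and $\mathcal E=\{Y\theta^*\cdot X<0\}$.

*Step 1: finding the direction.* Let $\varphi_i=\pi(3/4)^i$, let $v_0$ be any unit vector, and let $L$ be a large absolute constant. Given $v_i$, define
$$Y'=\begin{cases}Y&\text{if }|v_i\cdot X|\le L\varphi_i,\\ \mathrm{sign}(v_i\cdot X)&\text{otherwise.}\end{cases}$$
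Let $v_{i+1}$ be the output of Proposition 2 on these labels, with $h=1/B$. Stop once $\varphi_i<1/B$. This is a form of the localization of [9]. There are $O(\log B)$ calls, and all of them succeed with probability at least $0.99$.

Let $C_1=4(90C_0+1)$. We claim that, for some $i$, the component of $\theta^*$ orthogonal to $v_i$ has norm at most $C_1$. This is clear if $t=0$, so let $t>0$ and $v^*=\theta^*/t$.

Suppose that $\angle(v_i,v^*)\le\varphi_i$. Let $\rho$ be the norm of the projection of $X$ on a plane containing $v_i$ and $v^*$. Then $|(v^*-v_i)\cdot X|\le\varphi_i\rho$. Consequently, up to a null set, $Y'\ne\mathrm{sign}(v^*\cdot X)$ implies one of the events
$$\mathcal E\cap\{|v^*\cdot X|\le2L\varphi_i\},\qquad\{\rho>L,\ |v_i\cdot X|\le\varphi_i\rho\}.$$
By (7), the first has probability at most $90/t+180qL\varphi_i$. By Proposition 1 and polar coordinates, the second has probability at most $Ce^{-cL}\varphi_i$. Choosing $L$ large and then $q$ small, we obtain
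$$\angle(v_{i+1},v^*)\le\frac{\varphi_i}2+\frac{90C_0+1}t .$$
The right side is at most $\varphi_{i+1}$ as long as $\varphi_i\ge C_1/t$. By induction, the first $i$ with $\varphi_i<C_1/t$ satisfies $\angle(v_i,v^*)\le C_1/t$. This proves the claim. Call this vector $v$.

*Step 2: convexity on a disc.* Suppose that $|s-\theta^*\cdot v|\le1$, and let
$$D(v,s)=\{sv+\xi:\ \xi\perp v,\ \|\xi\|\le C_1\}.$$
We show that $R$ is convex on this disc. Fix $\theta\in D(v,s)$ and a unit vector $v'\perp v$. Put $Z=v'\cdot X$, and note that $\|\theta-\theta^*\|\le3C_1$. For $q\le1/4$,
$$\ell_\alpha''(z)=\sigma(z)^q\sigma(-z)\big(\sigma(z)-q\sigma(-z)\big)\ge c\,\mathbf 1[|z|\le1]-q\,e^{-q|z|}\mathbf 1[z<0].$$
So the second derivative of $R$ at $\theta$ along $v'$ is at least $cH_+-qH_-$, where
$$H_+=\mathbb E\big[Z^2\,\mathbf 1[|\theta\cdot X|\le1]\big],\qquad H_-=\mathbb E\big[Z^2e^{-q|\theta\cdot X|}\,\mathbf 1[Y\theta\cdot X<0]\big].$$

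If $t\le10C_1$, then $H_+\ge c$ by Proposition 1, while $H_-\le1$. The second derivative is then positive for small $q$.

Suppose that $t>10C_1$. Then $t/2\le\|\theta\|\le2t$ and $|v'\cdot\theta|\le\|\theta\|/2$. The density lower bound in the plane spanned by $\theta$ and $v'$ gives $H_+\ge c/t$.

To bound $H_-$, put $Z'=(\theta-\theta^*)\cdot X$ and $\mathcal G=\{|Z|\le L',\,|Z'|\le L'\}$, where $1\le L'\le1/q$. For every vector $\xi$, the density upper bound gives
$$\mathbb E\big[|\xi\cdot X|^3e^{-q|\theta\cdot X|}\big]\le\frac{C\|\xi\|^3}{qt}.$$
Outside $\mathcal G$ we have $Z^2\le(2|Z|^3+|Z'|^3)/L'$. So the complement of $\mathcal G$ contributes at most $C/(L'qt)$ to $H_-$.

On $\mathcal G$, the inequality $Y\theta\cdot X<0$ implies either $\mathcal E$ or $|\theta^*\cdot X|\le L'$. The latter event has probability at most $2L'/t$. Also, $e^{-q|\theta\cdot X|}\le e^{1-q|\theta^*\cdot X|}$ on $\mathcal G$, and (7) gives
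$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-q|\theta^*\cdot X|}\big]\le\int_0^\infty qe^{-qr}\,\frac{90(1+qr)}t\,dr=\frac{180}t .$$
So $\mathcal G$ contributes at most $CL'^3/t$ to $H_-$. Altogether,
$$cH_+-qH_-\ge\frac1t\Big(c-\frac C{L'}-CqL'^3\Big).$$
This is positive if we choose $L'$ large and then $q$ small.

*Step 3: optimization.* Run SGD on $D(v_i,s)$ for every $i$ and every multiple $s$ of $\epsilon/4$ in $[-B-1,B+1]$. Since $|\ell_\alpha'|\le1$, the stochastic gradients have second moment at most $d$, and $R$ is $1$-Lipschitz.

By Steps 1 and 2, one of these discs contains a point within $\epsilon/4$ of $\theta^*$, and $R$ is convex on it. By Proposition 3 and Markov's inequality, polynomially many steps on that disc produce a candidate of risk at most $\mathrm{OPT}+3\epsilon/4$, with probability at least $0.99$.

Every candidate has a loss with second moment $O(B^2)$, because $\ell_\alpha(z)\le1+|z|$. By Chebyshev's inequality and a union bound, a validation sample of polynomial size estimates all the candidate risks to within $\epsilon/8$, with probability at least $0.99$. We return the best candidate on this sample. ∎

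### D. Proof of Theorem 2(b)

Let $S,Z$ be independent standard Gaussian variables, and let $e_1,e_2$ be the first two coordinate vectors.

*Step 1: an optimum that uses an irrelevant direction.* Consider the functions $s\mapsto\tanh(ts/2)$ for $t\in\overline{\mathbb R}$, where $t=\pm\infty$ gives $\pm\mathrm{sign}(s)$. They depend continuously on $t$ in Gaussian $L^1$. Since $\overline{\mathbb R}$ is compact, their closed convex hull consists of their mixtures over probability measures on $\overline{\mathbb R}$.

The function $g(s)=\mathbb E[\mathrm{sign}(s+Z)]$ is not such a mixture. Indeed, it differs from $\mathrm{sign}(s)$. Any other mixture gives positive mass to $[-\infty,T]$ for some finite $T>0$, so its distance from $1$ is at least a positive multiple of $e^{-Ts}$ for $s>0$. In contrast, $1-g(s)\le e^{-s^2/2}$.

By the Hahn–Banach theorem, there is a function $m$ with $|m|\le1/2$ such that
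$$\mathbb E[m(S)g(S)]>\sup_t\mathbb E[m(S)\tanh(tS/2)].\tag{15}$$
Let $R_0$ be the risk when $X$ is Gaussian and $\mathbb E[Y|X]=m(X_1)$. Since $\ell_\infty(yz)=(1-y\tanh(z/2))/2$, inequality (15) says that, for $\alpha=\infty$,
$$\lim_{t\to\infty}R_0(t(e_1+e_2))<\inf_tR_0(te_1).\tag{16}$$
As $\alpha\to\infty$, $\ell_\alpha$ converges uniformly to $\ell_\infty$. Hence (16) holds for all $\alpha\ge\alpha_1$, for some absolute constant $\alpha_1$. Fix such an $\alpha$.

The risk $R_0(\theta)$ depends only on $\theta_1$ and on the norm $r$ of the remaining coordinates. Compactify the half-plane of pairs $(\theta_1,r)$ by adding one point at infinity in each direction, representing the corresponding hard decision. By bounded convergence, $R_0$ extends continuously. By (16), its minimum $R_0^*$ is attained at a point or a direction with $r>0$.

Define $\beta(s,z)=b(\theta_1s+rz)$ if this minimizer is finite, and $\beta(s,z)=\frac M2\,\mathrm{sign}(\theta_1s+rz)$ if it is the point at infinity in direction $(\theta_1,r)$.

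*Step 2: hiding a better direction.* We use the hidden-direction method of [24], [8]. Let $k=8n+8$. The function $\beta(0,\cdot)$ is bounded and non-constant, so it is not a polynomial. By duality, there is $\rho_2$ with $|\rho_2|\le1$ that is orthogonal, under the Gaussian measure, to all polynomials of degree at most $k$, and that satisfies $\mathbb E[\rho_2(Z)\beta(0,Z)]>0$.

Let $\rho_1(s)$ be the sign of the continuous function $s\mapsto\mathbb E[\rho_2(Z)\beta(s,Z)]$. Then
$$4\epsilon:=\tfrac12\,\mathbb E[\rho_1(S)\rho_2(Z)\beta(S,Z)]>0,$$
and $\epsilon$ does not depend on $d$.

For a unit vector $v\perp e_1$, put $\rho_v(x)=\frac12\rho_1(x_1)\rho_2(v\cdot x)$. Consider labels with $\mathbb E[Y|X]=m(X_1)+\rho_v(X)$. Their risk is
$$R_v(\theta)=R_0(\theta)-\mathbb E[\rho_v(X)\,b(\theta\cdot X)].$$
Aligning the minimizer of Step 1 with $v$ shows that $\inf R_v\le R_0^*-4\epsilon$. Since $R_0\ge R_0^*$, every $\epsilon$-optimal $\theta$ satisfies
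$$\mathbb E[\rho_v(X)\,b(\theta\cdot X)]\ge3\epsilon.\tag{17}$$

*Step 3: counting.* Random unit vectors in $e_1^\perp$ give a set $\mathcal V$ of size $2^{\Omega(\sqrt d)}$ with $|v\cdot v'|\le d^{-1/4}$ for distinct $v,v'\in\mathcal V$. The Hermite expansion of $\rho_2$ then gives $|\mathbb E[\rho_v\rho_{v'}]|\le d^{-k/4}$.

Put $\delta=2d^{-k/8}\le d^{-n}$. Suppose that $|\psi|\le1$ and that $|\mathbb E[\psi\rho_v]|>\delta$ for exactly $\nu$ vectors $v\in\mathcal V$. Summing these functions $\rho_v$ with appropriate signs and applying the Cauchy–Schwarz inequality gives $\nu^2\delta^2\le\nu+\nu^2\delta^2/4$. Hence $\nu\le d^{k/4}$.

Consider a proper SQ learner that makes $Q$ queries, each of tolerance at least $d^{-n}$. Fix its randomness, and answer every query with its exact value under the distribution of Step 1. Passing to the distribution indexed by $v$ changes the value of a query $\chi$ by $\mathbb E[\psi\rho_v]$, where $\psi(x)=(\chi(x,1)-\chi(x,-1))/2$.

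Apply the counting bound to these $Q$ functions and to $2b(\theta\cdot x)/M$, where $\theta$ is the output. For all but $(Q+1)d^{k/4}$ vectors $v$, every answer is valid and the left side of (17) is at most $M\delta/2$. For large $d$ this is less than $3\epsilon$, so the output is not $\epsilon$-optimal.

Averaging over the learner's randomness and a uniform $v\in\mathcal V$, the probability of success is at most $(Q+1)d^{k/4}/|\mathcal V|$. Therefore $Q\ge2^{\Omega(\sqrt d)}$. ∎
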